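# Tight Rank Bounds for Pufferfish Privacy Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanism can have zero leakage under Pufferfish privacy and still give away its input when it is run twice. Bai et al. recently demonstrated such *privacy collapse* through examples. We determine how far the phenomenon extends when the set of possible datasets is finite. The relevant quantity is the *rank* $d$ of a Pufferfish instance: the dimension spanned by its priors and their conditionals on the secrets.

Every instance has a zero-leakage mechanism from which $k\ge2$ runs recover the entire dataset, with failure probabilities that sum, over all datasets, to $O(d^{k/(k-1)})$. This bound does not depend on the number of datasets. For every $d,k\ge2$, some instance attains it up to an absolute constant. To expose one chosen secret on most datasets, two runs suffice whenever the rank is a small fraction of the number of datasets.

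We also treat independent bits with unknown biases in $[p,1-p]$. There, $k$ runs of a mechanism with vanishing leakage can reconstruct a uniformly random dataset if $(1-p)^k<1/2$, and cannot if $(1-p)^k>1/2$.

## 1 Introduction

Differential privacy [7] lets a data curator account for many releases by adding up their privacy parameters. Pufferfish privacy [9] is better suited to reasoning about correlated data. The curator lists the secrets to protect and the priors an attacker may hold, and a release must not change the odds of those secrets by much. However, the privacy parameters of Pufferfish mechanisms need not add up.

Bai et al. [2] showed that the failure can be total, and called it *privacy collapse*. They gave three examples. The first has one prior and one pair of secrets. The second protects every bit of a uniformly random string. In both, one run leaks nothing and two runs may expose the dataset. The third allows many priors but has a weaker conclusion: the mechanism has a finite privacy parameter, determined by how much the priors disagree, and repetition exposes one secret.

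These examples leave the curator some hope. Suppose she protects every entry of a time series against *all* time-homogeneous Markov chains and insists on exactly zero leakage. None of the three constructions applies, and she has imposed infinitely many constraints. At the extreme, protecting every record against all product priors gives differential privacy [9], which does compose. We therefore study the following question: how rich must the priors and secrets be before collapse in $k$ runs becomes impossible?

We answer it for finite sets of $N$ possible datasets, in terms of the rank $d$ of the instance. We measure collapse by the attacker's failure probability *summed* over all datasets, which can be read as the number of datasets that remain hidden. Our contributions are:

- We show that **every** instance has a zero-leakage mechanism that leaves only $O(d^2)$ datasets hidden after two runs, and $O(d^{k/(k-1)})$ after $k$ runs (Section 4.1). For the Markov chain curator with a fixed state space, $d$ is polynomial in the length of the series while $N$ is exponential.
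- We show that collapse can be planted in useful mechanisms. Any mechanism with $L$ possible outputs can be given an extra output that changes no posterior probability of a secret, yet leaves only $O(Ld^{k/(k-1)})$ datasets hidden after $k$ runs (Section 4.1).
- We show that two runs of a zero-leakage mechanism can reveal any one chosen secret on all but an $O(\sqrt{d/N})$ fraction of the datasets (Section 4.3).
- We prove a **matching lower bound** for the first two results, in the worst case over instances and up to absolute constants (Section 5). Thus $d\approx N^{1-1/k}$ is the rank at which $k$-run reconstruction stops being possible in every instance.
- We consider independent bits with biases in $[p,1-p]$, a family of full rank when $p<1/2$. For vanishing leakage, the threshold for reconstructing a uniform dataset in $k$ runs is $p=1-2^{-1/k}$ (Section 6).

Our mechanisms show what the privacy definition permits. We do not claim that they are computationally efficient, and we have not optimized constants.

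## 2 Background and Notation

Let $\mathcal U$ be a finite set of $N$ datasets, which we denote by $x,y$. A potential secret $s$ is a predicate on $\mathcal U$, with indicator vector $\mathbf 1_s$. An *instance* consists of $\mathcal U$, a set $S$ of potential secrets, a set of protected pairs of secrets, and a nonempty, possibly infinite set $\Theta$ of priors.

A mechanism $\mathcal M$ has finitely many outputs. It is described by its likelihood vectors $f_\omega(x)=\Pr[\mathcal M(x)=\omega]$, and we discard outputs with $f_\omega=0$. We write $[m]=\{1,\dots,m\}$. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $\mathcal U$, $N$ | The set of possible datasets and its size |
| $S$, $\Theta$ | The potential secrets and the priors |
| $f_\omega$ | The likelihood vector of output $\omega$ |
| $W$, $d$ | The constraint space and its dimension, the rank |
| $L(\mathcal M)$ | The effective number of outputs of $\mathcal M$ |
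| $\mathrm{hid}_k(\mathcal M)$ | The number of datasets hidden after $k$ runs |

*Table 1: Notation.*

### 2.1 Pufferfish Privacy and Rank

**Definition 1 (Pufferfish Privacy [9]).** A mechanism satisfies $\epsilon$-Pufferfish privacy if
$$e^{-\epsilon}\Pr[\omega\mid s',\theta]\le \Pr[\omega\mid s,\theta]\le e^{\epsilon}\Pr[\omega\mid s',\theta]$$
for every output $\omega$, every protected pair $(s,s')$, and every $\theta\in\Theta$ under which both secrets have positive probability.

A mechanism has *zero leakage* if its output is independent of each secret under each prior. Such a mechanism has parameter $0$ under Pufferfish, and under every posterior-based definition in the sense of [2].

**Definition 2 (Rank).** The *constraint space* $W\subseteq\mathbb R^{\mathcal U}$ is the span of the vectors $\theta$ and $\theta\mathbf 1_s$ (pointwise product) over all $\theta\in\Theta$ and $s\in S$. The *rank* of the instance is $d=\dim W$.

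Since $\Pr[s,\omega\mid\theta]=\langle\theta\mathbf 1_s,f_\omega\rangle$, the privacy definition sees a likelihood vector only through its inner products with $W$. This motivates the next definition.

**Definition 3 (Twin).** A mechanism $\mathcal M^*$ with outputs $(\omega,j)$ and likelihood vectors $f^*_{\omega,j}$ is a *twin* of $\mathcal M$ if, for every $\omega$, we have $\sum_jf^*_{\omega,j}=f_\omega$ and there is a distribution $q_\omega$ such that
$$\langle w,f^*_{\omega,j}\rangle=q_\omega(j)\,\langle w,f_\omega\rangle\qquad\text{for all } j \text{ and all } w\in W.$$

A twin releases the output of $\mathcal M$, so it is at least as useful. Given $\omega$, its extra output $j$ has distribution $q_\omega$ under every prior and every secret. Hence the two mechanisms give the same posteriors on secrets and have the same Pufferfish parameter. They also have the same approximate and Rényi Pufferfish parameters [13]. A twin of the constant mechanism has zero leakage.

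### 2.2 Threat Model

A trusted curator runs one mechanism $k$ times on the same dataset, with independent randomness. The attacker applies a decoder $\mathcal A$ to the outputs and tries to name the dataset exactly.

**Definition 4 (Hidden Datasets).** The number of datasets hidden after $k$ runs is
$$\mathrm{hid}_k(\mathcal M)=\min_{\mathcal A}\sum_{x\in\mathcal U}\Pr[\mathcal A(\omega_1,\dots,\omega_k)\ne x\mid x].$$

Maximum-likelihood decoding is optimal, so
$$\mathrm{hid}_k(\mathcal M)=N-\sum_{\omega_1,\dots,\omega_k}\max_x\prod_{i=1}^kf_{\omega_i}(x).\tag{1}$$
This decoder uses no prior. If the data come from any distribution $\rho$, inside or outside $\Theta$, it fails with probability at most $\mathrm{hid}_k(\mathcal M)\cdot\max_x\rho(x)$.

Finally, let $L(\mathcal M)=\sum_\omega\max_xf_\omega(x)$. This is the exponential of the maximal leakage of $\mathcal M$. It is at most the number of outputs, and it equals $1$ for the constant mechanism.

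## 3 Related Work

***Failure of Composition.*** Ganta et al. [8] attacked independently anonymized releases by intersecting them. Kifer and Machanavajjhala [9] observed that Pufferfish need not compose, and XOR examples of this kind recur in recent work [11]. The closest work is that of Bai et al. [2]. Their first example hides the true dataset next to one decoy, and our construction generalizes that idea. Their first two examples have ranks $2$ and $n+1$, where $n$ is the number of bits. In their examples a successful attacker is certain of the answer, whereas our attacker has a small probability of error.

***Conditions for Composition.*** Song et al. [18] and Bai et al. [2] obtain composition by restricting the mechanisms. Blanc et al. [5] derive differential privacy, for statistical tasks, from axioms that include strong composition. We leave the mechanisms unrestricted and ask what priors and secrets achieve on their own.

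***Perfectly Private Releases.*** The most informative *single* release that is independent of given secrets has been studied in information theory [14, 15] and economics [19]. For one prior, our twins correspond to appending a conditionally privacy-preserving signal, as in Xu and Zhao [20]. Rassouli et al. [15, Corollary 1.2] used extreme points to show that one private release can narrow the dataset down to a list no longer than the rank of the constraint matrix. The role of rank in a single run is thus known. Short lists alone do not imply collapse, because a second run may return the same list. We control how the lists from different runs overlap, which gives the exponent $k/(k-1)$.

***Techniques.*** Lemma 1 uses partial rounding under linear constraints, as in Beck and Fiala [4], the cube method [6], and Bansal's sub-isotropic rounding [3]. Bansal controls covariances in the semidefinite order, while we need a multiplicative bound for each pair of coordinates. Lemma 2 is a truncated Bhattacharyya bound. Theorem 2 combines rounding with Shamir-style secret sharing [16], and Theorem 4 uses sensitivity sampling [10]. The rate $-\log_2(1-p)$ behind Theorem 5 is familiar from the smoothing of binary codes [12]. The converse in that theorem resembles known bounds on the min-entropy leakage of differential privacy [1].

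## 4 Privacy Collapse in Every Instance

We first give the general construction and then apply it to common families of priors. Full proofs are in Appendix A.

### 4.1 Revealing the Entire Dataset

The mechanism outputs a weighted list of datasets that contains the true one. The weights are balanced so that the list says nothing new about any secret, and $O(d)$ entries are enough for this. If the decoys behave almost like independent samples, two lists will rarely share anything except the true dataset. The difficulty is to obtain exact balance and near-independence together, for arbitrary constraints.

**Theorem 1 (Universal Collapse).** *In an instance of rank $d$, every mechanism $\mathcal M$ has a twin $\mathcal M^*$ such that, for all $k\ge2$ simultaneously,*
$$\mathrm{hid}_k(\mathcal M^*)\le 3\,L(\mathcal M)\,(2048\,d)^{k/(k-1)}.$$
*In particular, some zero-leakage mechanism has $\mathrm{hid}_k=O(d^{k/(k-1)})$, with an absolute implied constant.*

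The proof has two parts. The first splits a likelihood vector into short, balanced lists.

**Lemma 1 (Splitting).** *Let $W\subseteq\mathbb R^{\mathcal U}$ be a subspace of dimension $d$, and let $f\ge0$. There is a random vector $V\ge0$, taking finitely many values, such that:*

1. *$\mathbb E V=f$;*
2. *$\langle w,V\rangle=\langle w,f\rangle$ for all $w\in W$, always;*
3. *$V$ always has at most $512(d+3)$ nonzero entries;*
4. *$\mathbb E[V(x)V(y)]\le2f(x)f(y)$ for all $x\ne y$.*

*Proof sketch.* By duality, it suffices to control one nonnegative combination of the products $V(x)V(y)$. This is a quadratic form with zero diagonal, and hence zero trace. Once its heaviest rows are set aside, imposing $O(d)$ linear constraints changes the trace only slightly. This lets us remove a constant fraction of a support of size $n$ while multiplying the form by at most $1+O(d/n)$. These factors have a bounded product until $n=O(d)$. ∎

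The second part shows that any such splitting leads to collapse.

**Lemma 2 (Decoding).** *Let $\ell\ge1$. For each output $\omega$ of $\mathcal M$, let $V_\omega\ge0$ take finitely many values $v_{\omega,j}$, with probabilities $q_\omega(j)$. Suppose that*
$$\mathbb EV_\omega=f_\omega,\qquad \mathbb E\,|\mathrm{supp}\,V_\omega|^2\le\ell^2,\qquad \mathbb E[V_\omega(x)V_\omega(y)]\le2f_\omega(x)f_\omega(y)\quad(x\ne y).$$
*Then $\Pr[\mathcal M^*(x)=(\omega,j)]=q_\omega(j)v_{\omega,j}(x)$ defines a mechanism, and $\mathrm{hid}_k(\mathcal M^*)\le3L(\mathcal M)\,\ell^{k/(k-1)}$ for all $k\ge2$.*

*Proof sketch.* Write $L=L(\mathcal M)$. The squared Bhattacharyya coefficients of all pairs of datasets sum to at most $L\ell^2$, which settles $k=2$. For larger $k$, we give up when the weights of the true dataset tend to fall below a threshold $\tau$. This costs $O(L\ell\tau)$ datasets. In the remaining cases, each further run multiplies the confusion by $O(1/\tau)$. We balance the two terms. ∎

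*Proof of Theorem 1.* Apply Lemma 1 to each $f_\omega$, and then apply Lemma 2 with $\ell=2048d\ge512(d+3)$. Properties 1 and 2 of Lemma 1 say that $\mathcal M^*$ is a twin of $\mathcal M$. For the last claim, take $\mathcal M$ to be constant. ∎

### 4.2 Example Instances

***Many Priors and Secrets.*** For finite $\Theta$ we have $d\le|\Theta|(|S|+1)$. Suppose the true data distribution has $h$ bits of min-entropy. Then two runs of a zero-leakage mechanism fail to reveal the dataset with probability only $O(d^2\,2^{-h})$. To keep this failure probability above a constant, the curator needs $|\Theta|(|S|+1)=\Omega(2^{h/2})$, however the priors and secrets are chosen.

***All Markov Chains.*** Let $\mathcal U=[r]^n$, and let the secrets be the statements "$x_i=a$". Let $\Theta$ contain every time-homogeneous Markov chain, with any initial distribution.

The probability $\theta(x)$ depends on $x$ only through $x_1$ and the $r^2$ transition counts. These divide $\mathcal U$ into at most $rn^{r^2}$ classes, and every prior lies in the span of the class indicators. Therefore
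$$d\le rn^{r^2}(nr+1).$$
One mechanism thus has exactly zero leakage against all these chains at once. If the true chain has all transition probabilities at most $c<1$, two runs reveal the whole trajectory except with probability $n^{O(r^2)}c^{\,n-1}$. The same failure bound holds for a twin of any mechanism with polynomially many outputs, such as one that reports the three most frequent states.

***Smooth Families.*** Let $\Theta=\{\theta_a:a\in[0,1]^r\}$, and suppose that each $\ln\theta_a(x)$ is $\kappa$-Lipschitz in $a$ for the maximum norm. A grid of $\lceil2\kappa/\epsilon\rceil^r$ priors approximates every prior within a factor $e^{\pm\epsilon/4}$. It therefore approximates every conditional prior within $e^{\pm\epsilon/2}$, so zero leakage on the grid implies $\epsilon$-Pufferfish privacy for $\Theta$. Theorem 1 then gives an $\epsilon$-Pufferfish mechanism that obeys the collapse bound with $d\le(|S|+1)\lceil2\kappa/\epsilon\rceil^r$.

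### 4.3 Revealing One Secret

Theorem 1 says nothing about two runs once $d$ exceeds $\sqrt N$. An attacker who wants only one secret can go much further.

**Theorem 2 (Collapse of a Chosen Secret).** *Fix an instance of rank $d$, a predicate $g:\mathcal U\to\{0,1\}$, and a nonempty set $T\subseteq\mathcal U$. There are a zero-leakage mechanism and a two-run decoder $\mathcal A$ such that*
$$\frac1{|T|}\sum_{x\in T}\Pr[\mathcal A(\omega_1,\omega_2)\ne g(x)\mid x]\le5\sqrt{d/|T|}.$$

*Proof sketch.* We extract from the dataset a key that is exactly uniform under every prior, even given a secret and the value of $g$. The key can be made deterministic on all but a few datasets in $T$. Each run releases a random share of $g(x)$ under this key, and two different shares determine $g(x)$. ∎

Take $T$ to be a set of plausible datasets, with the secret true on half of them. Keeping the attacker's error on $T$ above a constant then requires rank $\Omega(|T|)$. For $T=\mathcal U$ this order cannot be improved. Protecting every bit against all product priors has rank $N$, and there zero leakage forces the output to be independent of the input [9].

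## 5 Limits of Privacy Collapse

We next show that the dependence of Theorem 1 on $d$, $k$ and $L$ is optimal. The instance below forces every list to contain a dataset from each of $d$ classes.

**Example 1.** Let $\mathcal U=[L]\times[d]\times[m]$, with the uniform distribution as the only prior. Secret $s_j$ states that the second coordinate equals $j$, and all pairs of secrets are protected. The rank is $d$. Let $\mathcal M$ output the first coordinate. It has zero leakage, and $L(\mathcal M)=L$.

**Theorem 3 (Matching Lower Bound).** *Let $k\ge2$. In Example 1, every $\epsilon$-Pufferfish mechanism $\mathcal M'$ whose output determines the first coordinate satisfies*
$$\mathrm{hid}_k(\mathcal M')\ge L\big(dm-(e^\epsilon m)^k\big).$$
*If $d\ge2e^{k\epsilon}$, then $m$ can be chosen so that this is at least $\frac18L\,(e^{-\epsilon}d)^{k/(k-1)}$.*

*Proof sketch.* An output that gives large likelihood to one dataset must give comparable total likelihood to every class. Thus, within one value of the first coordinate, a run has at most $e^\epsilon m$ effective outputs. Now use (1). ∎

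With $\epsilon=0$, Theorem 3 covers every twin of $\mathcal M$. Hence Theorem 1 is tight up to an absolute constant for all integers $d,k\ge2$ and $L\ge1$.

When $L=1$, Theorem 3 applies to every $\epsilon$-Pufferfish mechanism. The fraction of datasets recovered is then at most $e^{k\epsilon}N^{k-1}/d^k$. For fixed $k$ and $\epsilon$, we obtain a threshold:

- If $d=o(N^{1-1/k})$, every instance permits $k$-run recovery of almost all datasets, even at zero leakage.
- If $d/N^{1-1/k}\to\infty$, Example 1 permits $k$-run recovery of almost none.

## 6 Privacy Collapse with Uncertain Priors

A curator who is uncertain about each record separately may have an instance of full rank, where Theorem 1 is vacuous. For $\epsilon>0$, the rank can be replaced by another quantity, the Shtarkov sum [17] of the conditional priors.

**Theorem 4 (Collapse with Small Leakage).** *Suppose every conditional prior $\theta(\cdot\mid s)$ is a mixture of the distributions $\mu_1,\dots,\mu_K$, and let $\sigma=\sum_x\max_j\mu_j(x)$. For every $0<\epsilon\le1$, some $\epsilon$-Pufferfish mechanism $\mathcal M^*$ satisfies, for all $k\ge2$,*
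$$\mathrm{hid}_k(\mathcal M^*)\le3\Big(576\,\sigma\,\epsilon^{-2}\ln(16K/\epsilon)\Big)^{k/(k-1)}.$$

*Proof sketch.* Sample the entries of the list independently, discard unbalanced lists, and correct the weights for the discarding. Then apply Lemma 2. ∎

This bound locates an exact threshold for a version of the second example of [2] in which the coins have unknown biases.

**Example 2.** Let $\mathcal U=\{0,1\}^n$, and protect the pair ("$x_i=0$", "$x_i=1$") for every $i$. Fix $0<p\le1/2$. Let $\Theta$ consist of all product distributions with $\Pr[x_i=1]\in[p,1-p]$ for every $i$.

**Theorem 5 (Threshold for Uncertain Biases).** *Fix $k\ge2$, and draw the dataset of Example 2 uniformly at random.*

*(a) If $(1-p)^k<1/2$, there is $c>0$ such that, for all large $n$, $k$ runs of some $2^{-cn}$-Pufferfish mechanism reveal the dataset with probability at least $1-2^{-cn}$.*

*(b) For every $\epsilon$-Pufferfish mechanism, $k$ runs reveal the dataset with probability at most*
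$$\left(\frac{e^{k\epsilon}}{2(1-p)^k}\right)^n.$$
*This is exponentially small if $(1-p)^k>1/2$ and $\epsilon$ is below a small enough constant.*

For two runs, the threshold is $p=1-1/\sqrt2\approx0.293$. Allowing every bit its own bias anywhere in $[0.3,0.7]$ therefore still permits two-run reconstruction at exponentially small leakage. Widening the interval to $[0.29,0.71]$ rules this out for two runs, but not for three.

## 7 Conclusions and Future Work

Privacy collapse occurs in every finite Pufferfish instance whose rank is small compared with the number of datasets. In the worst case over instances of rank $d$, the most revealing zero-leakage mechanism leaves $\Theta(d^{k/(k-1)})$ datasets hidden after $k$ runs. Because of twins, no test that looks only at the single-run posteriors of the secrets can exclude collapse in a low-rank instance, unless it also rejects harmless mechanisms with few outputs. This gives quantitative support to the approach of Bai et al. [2], who constrain the mechanisms themselves.

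Two questions remain open. We do not know whether the mechanism for all Markov chains can be made to run in time polynomial in $n$. We also do not know whether the rate $\sqrt{d/|T|}$ in Theorem 2 can be improved to $d/|T|$.

## A Proofs

Fix an ordering of $\mathcal U$, so that $x<y$ ranges over unordered pairs.

### A.1 Proof of Lemma 1

In Steps 1 and 2, $A$ is a symmetric matrix with nonnegative entries and zero diagonal, and $W'$ is a subspace of dimension at most $r-1$.

**Step 1: shrinking the support once.** Let $v\ge0$ have support size $n\ge16r$. We find $v'\ge0$ with the same inner products with $W'$ as $v$, and with
$$|\mathrm{supp}\,v'|\le\tfrac58n,\qquad v'^{\top}Av'\le\Big(1+\frac{128r}{n}\Big)v^\top Av.$$

Index all vectors by $\mathrm{supp}\,v$. Put $B_{xy}=A_{xy}v(x)v(y)$ and $Q=\mathbf 1^\top B\mathbf 1=v^\top Av$. Let $J$ be the set of rows of $B$ whose sum is at most $8Q/n$. Then $|J|\ge7n/8$.

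Let $Z$ be the set of $z\in[-1,1]^n$ that vanish outside $J$ and satisfy
$$\mathbf 1^\top Bz=0,\qquad \sum_xw(x)v(x)z(x)=0\quad\text{for all }w\in W'.\tag{2}$$
These amount to at most $r$ homogeneous equations. Define
$$\lambda=128rQ/n^2,\qquad \varphi(z)=\lambda\|z\|_2^2-z^\top Bz.$$
Among the maximizers of $\varphi$ on the compact set $Z$, choose $z$ of largest Euclidean norm. We claim that $F=\{x\in J:|z(x)|<1\}$ has at most $n/8$ elements.

Suppose not, and let $E\subseteq\mathbb R^F$ be the subspace defined by (2). Its codimension is at most $r\le n/16$, so $\dim E>n/16$. The principal submatrix $B_F$ has trace zero. Its operator norm is at most its largest row sum, which is at most $8Q/n$.

Compute the trace of $B_F$ in an orthonormal basis made of a basis of $E$ and a basis of its orthogonal complement. The complement contributes at least $-8rQ/n$, so $E$ contributes at most $8rQ/n$. Some unit vector $u\in E$ therefore has
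$$u^\top Bu\le\frac{8rQ/n}{n/16}=\lambda.$$
For small $t>0$, both $z+tu$ and $z-tu$ lie in $Z$. The average of their values is $\varphi(z)+t^2(\lambda-u^\top Bu)\ge\varphi(z)$, so both are maximizers. One of them has larger norm than $z$, a contradiction.

Thus at least $3n/4$ coordinates of $z$ equal $\pm1$. Replacing $z$ by $-z$ if necessary, at least $3n/8$ equal $-1$. Set $v'(x)=v(x)(1+z(x))$. This vector is nonnegative and has support size at most $5n/8$. By (2), it has the required inner products. Finally, $\varphi(z)\ge\varphi(0)=0$ gives
$$v'^\top Av'=Q+z^\top Bz\le Q+\lambda n=\Big(1+\frac{128r}n\Big)Q.$$

**Step 2: iterating.** Start from $f$, and apply Step 1 while the support size exceeds $\ell=512r$. The support sizes $n_i$ at which it is applied exceed $\ell$ and satisfy $n_{i+1}\le\frac58n_i$. Hence $\sum_i1/n_i\le8/(3\ell)$. The quadratic form grows in total by a factor of at most
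$$\exp\Big(128r\cdot\frac{8}{3\ell}\Big)=e^{2/3}<2.$$
We obtain $v\ge0$ with support size at most $\ell$, the same inner products with $W'$ as $f$, and $v^\top Av\le2f^\top Af$.

**Step 3: duality.** Take $r=d+3$, so that $\ell=512(d+3)$. Let $P$ be the set of $v\ge0$ that have support size at most $\ell$ and the same inner products as $f$ with $W$ and with $\mathbf 1$. This set is compact, and it is nonempty by Step 2. Define
$$\mathcal C=\mathrm{conv}\big\{\big(v,(v(x)v(y))_{x<y}\big):v\in P\big\},$$
$$\mathcal D=\big\{(f,m):m_{xy}\le2f(x)f(y)\text{ for all }x<y\big\}.$$
A point of $\mathcal C\cap\mathcal D$ gives a finitely supported distribution on $P$ with all four required properties.

Suppose the intersection is empty. Since $\mathcal C$ is compact and convex and $\mathcal D$ is closed and convex, they can be strictly separated. So there are a vector $c$ and numbers $A_{xy}$ such that
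$$\langle c,v\rangle+\sum_{x<y}A_{xy}v(x)v(y)>\langle c,f\rangle+\sum_{x<y}A_{xy}m_{xy}\tag{3}$$
for all $v\in P$ and $(f,m)\in\mathcal D$. Each $m_{xy}$ is unbounded below, so $A_{xy}\ge0$.

Extend $A$ to a symmetric matrix with zero diagonal, and apply Step 2 with $W'=W+\mathrm{span}\{\mathbf 1,c\}$. The resulting $v$ lies in $P$, has $\langle c,v\rangle=\langle c,f\rangle$, and has $v^\top Av\le2f^\top Af$. This contradicts (3) for $m_{xy}=2f(x)f(y)$. ∎

### A.2 Proof of Lemma 2

Write $o=(\omega,j)$, $L=L(\mathcal M)$, and $m_\omega=\max_xf_\omega(x)$. For a function $h$ of $o$, let $\int h=\sum_{\omega,j}q_\omega(j)h(\omega,j)$. We use the same symbol for the corresponding sum over $k$-tuples. Since $\int v_o(x)=\sum_\omega f_\omega(x)=1$, the mechanism $\mathcal M^*$ is well defined.

**Step 1: total overlap.** Let
$$B_{xy}=\int\sqrt{v_o(x)v_o(y)},\qquad P_\omega(x,y)=\Pr[x,y\in\mathrm{supp}\,V_\omega].$$
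For $x\ne y$, two applications of Cauchy–Schwarz give
$$B_{xy}^2\le\Big(\sum_\omega\sqrt{2f_\omega(x)f_\omega(y)P_\omega(x,y)}\Big)^2\le2\Big(\sum_\omega f_\omega(y)\Big)\sum_\omega m_\omega P_\omega(x,y).$$
We have $\sum_\omega f_\omega(y)=1$ and $\sum_{x<y}P_\omega(x,y)\le\ell^2/2$. Therefore
$$\sum_{x<y}B_{xy}^2\le L\ell^2.\tag{4}$$

**Step 2: damping small weights.** Fix $\tau>0$, and put
$$\tilde v_o(x)=\min\Big\{v_o(x),\frac{v_o(x)^2}{\tau m_\omega}\Big\}.$$
For $x\ne y$,
$$\int\sqrt{\tilde v_o(x)\tilde v_o(y)}\le\sum_\omega\frac{\mathbb E[V_\omega(x)V_\omega(y)]}{\tau m_\omega}\le\sum_\omega\frac{2f_\omega(x)f_\omega(y)}{\tau m_\omega}\le\frac2\tau.\tag{5}$$

Let $\delta_o(x)=\ln(v_o(x)/\tilde v_o(x))\ge0$ when $v_o(x)>0$, and let $\delta_o(x)=0$ otherwise. The inequality $a\ln(b/a)\le b/e$ shows that $v_o(x)\delta_o(x)\le\tau m_\omega/e$. Since $\mathbb E|\mathrm{supp}\,V_\omega|\le\ell$,
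$$\sum_x\int v_o(x)\delta_o(x)\le\frac{\tau L\ell}{e}.\tag{6}$$

**Step 3: combining the runs.** For outputs $o_1,\dots,o_k$, define
$$F_x=\prod_{i=1}^kv_{o_i}(x),\qquad G_x=F_x\cdot\mathbf 1\Big[\sum_{i=3}^k\delta_{o_i}(x)\le k-2\Big].$$
The quantity $\int(F_x-G_x)$ is the probability, on input $x$, that the condition in brackets fails. It is zero for $k=2$. For $k\ge3$, Markov's inequality bounds it by $\int v_o(x)\delta_o(x)$. The definition of $G_x$ also gives
$$G_x\le e^{k-2}\,v_{o_1}(x)\,v_{o_2}(x)\prod_{i=3}^k\tilde v_{o_i}(x).\tag{7}$$

If $x^*$ maximizes $G_x$, then $G_x\le\sqrt{G_xG_{x^*}}$ for every $x$. Hence
$$\sum_xG_x-\max_xG_x\le\sum_{x<y}\sqrt{G_xG_y}.$$
Using (1), the inequality $\max_xF_x\ge\max_xG_x$, and then (4)–(7), we get
$$\begin{aligned}
\mathrm{hid}_k(\mathcal M^*)&=\int\Big(\sum_xF_x-\max_xF_x\Big)\\
&\le\sum_x\int(F_x-G_x)+\sum_{x<y}\int\sqrt{G_xG_y}\\
&\le\frac{\tau L\ell}e+\Big(\frac{2e}\tau\Big)^{k-2}L\ell^2.
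\end{aligned}$$
For $\tau=2e\,\ell^{1/(k-1)}$, the two terms are $2L\ell^{k/(k-1)}$ and $L\ell^{k/(k-1)}$. ∎

### A.3 Proof of Theorem 2

The claim is trivial if $d>|T|$, so assume $d\le|T|$. Let $R=\lceil\sqrt{|T|/(2d)}\rceil$.

Consider nonnegative numbers $\kappa(c\mid x)$, for $x\in T$ and $c\in\mathbb Z_R$, that satisfy $\sum_c\kappa(c\mid x)=1$ for each $x$, and
$$\sum_{x\in T:\,g(x)=b}w(x)\Big(\kappa(c\mid x)-\frac1R\Big)=0\qquad(w\in W,\ b\in\{0,1\},\ c\in\mathbb Z_R).\tag{8}$$
These conditions define a polytope that contains $\kappa\equiv1/R$. It is described by nonnegativity and at most $|T|+2dR$ equations, so a vertex has at most $|T|+2dR$ nonzero entries. Fix a vertex. Every $x\in T$ accounts for at least one nonzero entry, so $\kappa(\cdot\mid x)$ is a point mass for all but at most $2dR$ datasets in $T$. For $x\notin T$, set $\kappa(c\mid x)=1/R$.

On input $x$, the mechanism draws $c\sim\kappa(\cdot\mid x)$ and an independent uniform $\alpha\in\mathbb Z_R$. It outputs $(\alpha,u)$, where $u=c+\alpha g(x)$. Its likelihood vectors are
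$$f_{\alpha,u}(x)=\kappa(u-\alpha g(x)\mid x)/R.$$
By (8), $\langle w,f_{\alpha,u}\rangle=\langle w,\mathbf 1\rangle/R^2$ for all $w\in W$. The mechanism therefore has zero leakage.

Given $(\alpha_1,u_1)$ and $(\alpha_2,u_2)$, the decoder answers $0$ exactly when $u_1=u_2$. If the key $c$ is deterministic on input $x$, the decoder can err only when $\alpha_1=\alpha_2$. The total error over $T$ is thus at most
$$2dR+\frac{|T|}R\le2\sqrt{2d|T|}+2d\le5\sqrt{d|T|}.\qquad∎$$

### A.4 Proof of Theorem 3

Let $O_a$ be the set of outputs of $\mathcal M'$ that identify the first coordinate as $a$. For $\omega\in O_a$, the vector $f_\omega$ vanishes outside $\{a\}\times[d]\times[m]$. Hence
$$\Pr[\omega\mid s_j]=\frac1{Lm}\sum_{i=1}^mf_\omega(a,j,i).$$
Pufferfish privacy gives
$$\max_xf_\omega(x)\le\max_j\sum_if_\omega(a,j,i)\le e^\epsilon\sum_if_\omega(a,1,i).$$
Summing over $\omega\in O_a$ yields $\sum_{\omega\in O_a}\max_xf_\omega(x)\le e^\epsilon m$.

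A tuple of outputs contributes to the sum in (1) only if all its members lie in the same set $O_a$. The maximum of a product is at most the product of the maxima, so that sum is at most $L(e^\epsilon m)^k$. Since $N=Ldm$, the first claim follows.

For the second claim, let $u=(de^{-k\epsilon}/2)^{1/(k-1)}\ge1$ and $m=\lfloor u\rfloor\ge u/2$. Then $(e^\epsilon m)^k\le dm/2$, and
$$L\big(dm-(e^\epsilon m)^k\big)\ge\frac{Ldu}4\ge\frac L8\,(e^{-\epsilon}d)^{k/(k-1)}.\qquad∎$$

### A.5 Proof of Theorem 4

Let $\eta=\epsilon/8$ and $t=3\eta^{-2}\ln(2K/\eta)$. Form a random set $\Lambda\subseteq\mathcal U$ by including each $x$ independently with probability
$$\pi(x)=\min\big\{1,\ t\big(\max_j\mu_j(x)+1/N\big)\big\}>0.$$
Since $\sigma\ge1$, we have $\mathbb E|\Lambda|\le2t\sigma$. Hence $\mathbb E|\Lambda|^2\le(2t\sigma)^2+2t\sigma\le(3t\sigma)^2$.

Let $Y_j=\sum_{x\in\Lambda}\mu_j(x)/\pi(x)$, which has mean $1$. The contribution of each $x$ is either constant or lies in $[0,1/t]$, so the variance of $Y_j$ is at most $1/t$. By Bernstein's inequality,
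$$\Pr[|Y_j-1|>\eta]\le2\exp\Big(-\frac{t\eta^2}{2+2\eta/3}\Big)\le\frac\eta K.$$

Call $\Lambda$ *good* if $|Y_j-1|\le2\eta$ for all $j$. Conditioning on $x\in\Lambda$ gives the distribution of $\Lambda\cup\{x\}$, and inserting $x$ changes each $Y_j$ by at most $1/t\le\eta$. Therefore
$$\gamma(x):=\Pr[\Lambda\text{ is good}\mid x\in\Lambda]\ge1-\eta.$$
Define
$$V(x)=\frac{\mathbf 1[x\in\Lambda\text{ and }\Lambda\text{ is good}]}{\pi(x)\gamma(x)}.$$
Then $\mathbb EV=\mathbf 1$, and $\mathbb E[V(x)V(y)]\le(1-\eta)^{-2}\le2$ for $x\ne y$. Apply Lemma 2 to the constant mechanism with $\ell=3t\sigma=576\sigma\epsilon^{-2}\ln(16K/\epsilon)$. This gives the stated bound on $\mathrm{hid}_k$.

It remains to check privacy. The value $V=0$ is never output. Every other value $v$ satisfies
$$1-2\eta\le\langle\mu,v\rangle\le\frac{1+2\eta}{1-\eta}$$
for $\mu=\mu_1,\dots,\mu_K$, and hence for every conditional prior $\mu$. Since $\eta\le1/8$, the logarithm of each ratio in Definition 1 is at most
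$$2\eta+\frac{2\eta}{1-2\eta}+\frac\eta{1-\eta}<6\eta<\epsilon.\qquad∎$$

### A.6 Proof of Theorem 5

**(a)** Conditioning a prior on $x_i=b$ fixes one bit and leaves the others independent. The result is a mixture of product distributions in which $x_i=b$ and every other bit has bias $p$ or $1-p$. There are at most $K=n2^n$ such distributions in total. Each assigns probability at most $(1-p)^{n-1}$ to every dataset, so $\sigma\le2\,(2(1-p))^n$.

Let $\beta=(2(1-p)^k)^{1/(k-1)}<1$, and choose $c>0$ with $2^{6c}\beta\le1$. Apply Theorem 4 with $\epsilon=2^{-cn}$. Since $k/(k-1)\le2$, the failure probability on a uniform dataset is
$$\frac{\mathrm{hid}_k}{2^n}=O\big(n^2\,2^{4cn}\big)\cdot\frac{(2(1-p))^{nk/(k-1)}}{2^n}=O\big(n^2\,2^{4cn}\beta^n\big).$$
This is at most $2^{-cn}$ for large $n$.

**(b)** For $z\in\{0,1\}^n$, let $\theta_z\in\Theta$ flip each bit of $z$ independently with probability $p$. Put $h_\omega(z)=\Pr[\omega\mid\theta_z]$. Then $h_\omega(z)\ge(1-p)^nf_\omega(z)$.

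Suppose $z$ and $z'$ differ only in bit $i$. Then $\theta_z$ and $\theta_{z'}$ have the same conditional distribution given $x_i=0$, and the same one given $x_i=1$. So $h_\omega(z)$ and $h_\omega(z')$ are weighted averages of the same two numbers. By Pufferfish privacy, these numbers are within a factor $e^\epsilon$ of each other. Hence $h_\omega(z)\le e^\epsilon h_\omega(z')$.

Changing one bit at a time gives $h_\omega(z)\le e^{\epsilon n}h_\omega(0^n)$ for every $z$. Since $\sum_\omega h_\omega(0^n)=1$,
$$L(\mathcal M)=\sum_\omega\max_zf_\omega(z)\le\Big(\frac{e^\epsilon}{1-p}\Big)^n.$$
By (1), the success probability of $k$ runs on a uniform dataset is at most $2^{-n}L(\mathcal M)^k$, which gives the claimed bound. ∎
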